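\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,algorithm,times}
\usepackage[T1]{fontenc}

\newcommand{\bR}{{\mathbb R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sat}{\operatorname{sat}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\blacksquare$\par\medskip}
\allowdisplaybreaks[3]

\begin{document}
\title{Asymptotic tracking accuracy of on-line direct data driven control with and without knowledge of the tuning parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

This note strengthens the main result, Theorem 4.1, of Tanaskovic, Fagiano, Novara and Morari \cite{source} on the on-line design of inverse controllers from data. That theorem gives finite gain stability when the training data are rich enough for noise bounds and Lipschitz constants to be estimated. It does not show that on-line learning reduces the tracking error.

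We give three controllers that do not need the disturbance to explore its range. They are finite gain stable under a condition of the kind used in \cite{source}: the operating region must contain a ball of explicit radius. Let $\epsilon$ be the disturbance bound and $\iota$ the error of the optimal inverse on the undisturbed plant. Whenever the state remains in the operating region, the asymptotic tracking error is bounded as follows.
\begin{itemize}
\item For the plants of \cite{source} it is at most $\sup\iota+\epsilon$, the worst-case error of the optimal inverse itself. This requires \emph{either} an upper bound on the Lipschitz constants \emph{or} the error level to be known, and a stability constraint that does not exclude the optimal input (Theorem \ref{T:main}).
\item For a scalar output that increases with the input and has a Lipschitz inverse, it is at most $\iota+2\epsilon$, with no constant of the plant known. With $n_x$ states, this level is exceeded by more than $\eta$ only $O(\eta^{-(n_x+1)})$ times (Theorem \ref{T:sign}).
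\item For full state tracking of Lipschitz input-affine plants it is at most $(1+\theta)\iota+O(\epsilon/\theta)$ for any chosen $\theta\in(0,1]$, again with no constant known (Theorem \ref{T:sweep}).
\end{itemize}
Among deterministic controllers, the factor $2$ and the exponent $n_x+1$ are optimal. For general plants with two tracked states, no such controller has an asymptotic error proportional to $\epsilon$ without prior knowledge (Theorems \ref{T:two}--\ref{T:rate}).

\section{Problem formulation}

The plant has a scalar input $u_t$, a measured state $x_t\in\bR^{n_x}$ and a tracked output $z_t\in\bR^{n_z}$:
\begin{equation}\label{Eq:sys}
x_{t+1}=g(x_t,u_t)+e_t,\qquad z_t=Cx_t .
\end{equation}
The function $g$ is unknown. The matrix $C$ is known and has induced norm at most one; the setting of \cite{source} is $C=I$. The vector norms are arbitrary, and the norm of a pair is the larger of the norms of its entries. We are given compact sets $U\subset\bR$, $X\subset\bR^{n_x}$ and $R\subset\bR^{n_z}$ of inputs, states and references. We denote the diameter of $U$ by $|U|>0$ and set
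\[
\Omega\doteq X\times R,\qquad d\doteq n_x+n_z,\qquad \overline r\doteq\max_{r\in R}\|r\|.
\]
At time $t\geq0$ the controller receives $\omega_t^+\doteq(x_t,r_{t+1})$, where $r_{t+1}\in R$. It applies $u_t\in U$ and incurs the tracking error
\[
y_t\doteq\|z_{t+1}-r_{t+1}\|.
\]
Before operation it has $N\geq1$ training samples
\[
\mathcal D_N\doteq\{u_k,\omega_k\}_{k=-N}^{-1},\qquad u_k\in U,\quad \omega_k\doteq(x_k,z_{k+1}).
\]

\begin{assumption}\label{A:bound}
There is $\epsilon\geq0$ such that $\|e_t\|\leq\epsilon$ for all $t\geq-N$.
\end{assumption}
\begin{assumption}\label{A:lip}
For every $x\in X$, the function $g(x,\cdot)$ is $\gamma_g$-Lipschitz on $U$.
\end{assumption}
\begin{assumption}\label{A:inv}
There is a $\gamma^*$-Lipschitz function $f^*:\bR^d\to\bR$ with $f^*(\Omega)\subseteq U$ and $|u_k-f^*(\omega_k)|\leq\delta$ for $k=-N,\ldots,-1$.
\end{assumption}
The intended $f^*$ is the optimal inverse of \cite{dfk,source}, that is, the stabilizing Lipschitz controller with the least inversion error. No continuity of $g$ in $x$ has been assumed.

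\begin{definition}
The closed loop is \emph{finite gain stable} if there are constants $\lambda_1,\lambda_2,\beta$ such that $\sup_{t\geq1}\|x_t\|\leq\lambda_1\|\mathbf r\|_\infty+\lambda_2\|\mathbf e\|_\infty+\beta$ for all references and disturbances as above. Here $\|\mathbf r\|_\infty\doteq\sup_{t\geq1}\|r_t\|$, $\|\mathbf e\|_\infty\doteq\sup_{t\geq0}\|e_t\|$, and $\beta$ may depend on $x_0$.
\end{definition}
We state the stabilizing property of $f^*$ in the form in which the proof in \cite{source} uses it.
\begin{assumption}\label{A:stab}
There are $\lambda_1^*,\lambda_2^*,\beta^*\geq0$ such that, for all $T\geq1$ and all $w_0,\ldots,w_{T-1}$, a solution of $x_{t+1}=g(x_t,f^*(\omega_t^+))+w_t$ that starts at the given $x_0$ and has $x_0,\ldots,x_{T-1}\in X$ satisfies
\[
\|x_T\|\leq\lambda_1^*\|\mathbf r\|_\infty+\lambda_2^*\max_{0\leq t<T}\|w_t\|+\beta^*.
\]
\end{assumption}

\begin{problem}
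Design a controller that keeps the loop finite gain stable and whose tracking error approaches that of $f^*$ for every reference and every bounded disturbance. Determine which constants of the plant it has to know.
\end{problem}

\section{On-line direct control design methods}

The controller needs $f^*$ at $(x_t,r_{t+1})$, but the next measurement describes $f^*$ at $(x_t,z_{t+1})$. These points are far apart exactly when tracking is poor, so a good fit to the on-line data need not give good tracking. We therefore use the inverse data only for initialization and stability, and drive the on-line updates by the tracking error.

\subsection{Inversion error and initial controller}

For $\omega=(x,r)\in\Omega$ and $u\in U$ define
\[
H(\omega,u)\doteq\|Cg(x,u)-r\|,\quad \iota(\omega)\doteq H(\omega,f^*(\omega)),\quad E^*\doteq\sup_\Omega\iota+\epsilon .
\]
For $C=I$, the number $E^*$ is the $L_\infty$ global inversion error of $f^*$ in the sense of \cite{dfk,source}. If $x_t\in X$, then
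\begin{equation}\label{Eq:basic}
|y_t-H(\omega_t^+,u_t)|\leq\epsilon,\qquad
y_t\leq\iota(\omega_t^+)+\epsilon+\gamma_g|u_t-f^*(\omega_t^+)|.
\end{equation}

Let $h>0$ be such that every point of $\Omega$ is within distance $h$ of some $\omega_k$. Such a number can be computed from the data. Let $\hat f(\omega)$ be the input $u_k$ of a training point $\omega_k$ nearest to $\omega$. By Assumption \ref{A:inv},
\begin{equation}\label{Eq:nn}
|\hat f(\omega)-f^*(\omega)|\leq\delta+\gamma^*h,\qquad\forall\omega\in\Omega .
\end{equation}
Throughout, $\rho>0$ is a freely chosen number, for instance $\rho=h$.

\subsection{Inequality that enforces closed loop stability}

As in \cite{source}, stability is obtained from the inequality
\begin{equation}\label{Eq:robust}
|u_t-f^*(\omega_t^+)|\leq\gamma_\Delta\|x_t\|+\sigma .
\end{equation}
We call a pair $(\gamma_\Delta,\sigma)$ of nonnegative numbers \emph{admissible} if $\kappa\doteq\gamma_g\lambda_2^*\gamma_\Delta<1$ and $X$ contains the closed ball about the origin of radius
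\[
\max\left\{\|x_0\|,\ \frac{\lambda_1^*\overline r+\lambda_2^*\epsilon+\gamma_g\lambda_2^*\sigma+\beta^*}{1-\kappa}\right\}.
\]
This corresponds to Assumption 6 of \cite{source}, and the next lemma is the small gain argument of that paper.

\begin{lemma}\label{L:gain}
Let Assumptions \ref{A:bound}--\ref{A:stab} hold and let $(\gamma_\Delta,\sigma)$ be admissible. Suppose that $u_t\in U$ satisfies \eqref{Eq:robust} whenever $x_0,\ldots,x_t\in X$. Then the state remains in $X$ and the loop is finite gain stable, with
\begin{equation}\label{Eq:gain}
\|x_t\|\leq\max\left\{\|x_0\|,\ \frac{\lambda_1^*\|\mathbf r\|_\infty+\lambda_2^*\|\mathbf e\|_\infty+\gamma_g\lambda_2^*\sigma+\beta^*}{1-\kappa}\right\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $m$ be the right-hand side and suppose that $\|x_t\|\leq m$ for $0\leq t<T$. These states lie in $X$. The trajectory solves the recursion of Assumption \ref{A:stab} with $w_t=e_t+g(x_t,u_t)-g(x_t,f^*(\omega_t^+))$, and $\|w_t\|\leq\|\mathbf e\|_\infty+\gamma_g(\gamma_\Delta m+\sigma)$. Hence $\|x_T\|\leq\kappa m+(1-\kappa)m=m$.
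\end{proof}

\subsection{Updating a lower envelope of the worst-case error}

The first controller selects its input from a nonempty compact set $U_t\subseteq U$, which may depend on the past. One choice, which uses no constant of the plant, is
\begin{equation}\label{Eq:tube}
U_t=U\cap[\hat f(\omega_t^+)-\rho,\ \hat f(\omega_t^+)+\rho].
\end{equation}
Another is the interval allowed by the stability constraint of \cite{source}, see \eqref{Eq:oldtube}. Given a nondecreasing sequence $L_t>0$, let
\begin{equation}\label{Eq:J}
J_t(u)\doteq\max_{0\leq s<t}\left\{y_s-L_t\left(\|\omega_t^+-\omega_s^+\|+|u-u_s|\right)\right\},\qquad J_0\equiv-\infty .
\end{equation}

\begin{algorithm}[ht]
\begin{itemize}
\item[1)] Receive $\omega_t^+$ and determine $U_t$ and $L_t$.
\item[2)] Apply a minimizer $u_t$ of the piecewise linear function $J_t$ over $U_t$.
\item[3)] Store $(\omega_t^+,u_t,y_t)$, increase $t$ and return to 1).
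\end{itemize}
\caption{Control by minimization of the error envelope}\label{Al:env}
\end{algorithm}

Minimizing a Lipschitz minorant is the principle of the Piyavskii--Shubert method \cite{shubert}. Vinod, Israel and Topcu \cite{vinod} use this principle, with a packing argument, to control undisturbed plants from exact cost and gradient measurements and a known smoothness constant. The function \eqref{Eq:J} is built from disturbed errors with no correction for the noise, and it need not be a minorant of $H$. We only use that its value at $f^*(\omega_t^+)$ does not exceed the \emph{worst-case} error of $f^*$.

\subsection{Updating a partition of the operating region}

The other two controllers require $U=[\underline u,\overline u]$; we write $\sat$ for the projection onto this interval. Fix a grid of half-open cubes of diameter $h$ in $\bR^d$. Halving all sides $j$ times gives the cubes of level $j$. A \emph{cell} of level $j$ is a nonempty intersection of such a cube with $\Omega$. Its diameter is at most $h2^{-j}$, and its \emph{step} is $\rho_j\doteq\rho2^{-j}$. If $K$ is the number of cells of level $0$, then for every $c>0$
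\begin{equation}\label{Eq:cells}
\#\{\text{cells whose level $j$ satisfies }2^j<c\}\leq\sum_{2^j<c}K2^{dj}\leq2Kc^d .
\end{equation}

The controller maintains a partition of $\Omega$ into \emph{active} cells, each with a \emph{start value}. Initially these are the cells of level $0$, and the start value of a cell $Q$ is $\hat f$ evaluated at some point of $Q$. It is thus a training input $u_k$ with
\begin{equation}\label{Eq:root}
\|\omega_k-\omega\|\leq2h,\qquad\forall\omega\in Q .
\end{equation}
An active cell is \emph{visited} at time $t$ if it contains $\omega_t^+$. To \emph{split} it \emph{at} $v$ is to replace it by its subcells of the next level, all with start value $v$.

Algorithm \ref{Al:sign} is meant for a scalar output and uses only the sign of the error. Adaptive partitions are standard in contextual learning \cite{slivkins}, and Mao, Paes Leme and Schneider \cite{mao} use them to learn a function with known Lipschitz constant from exact signs. Reducing the step only after a change of sign is an idea of Kesten \cite{kesten}. Here the change of sign also triggers the spatial refinement, which removes the need for both the Lipschitz constant and the noise bound.

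\begin{algorithm}[ht]
\begin{itemize}
\item[1)] Find the visited cell $Q$ and its level $j$. Apply $u_t=v_Q$, where $v_Q$ is initially the start value of $Q$.
\item[2)] Set $s_t=+1$ if $z_{t+1}\leq r_{t+1}$, and $s_t=-1$ otherwise. Let $v=\sat(u_t+s_t\rho_j)$.
\item[3)] If $v=u_t$, or if an earlier visit to $Q$ gave the sign $-s_t$, split $Q$ at $u_t$. Otherwise set $v_Q=v$.
\item[4)] Increase $t$ and return to 1).
\end{itemize}
\caption{Control by refinement at sign changes}\label{Al:sign}
\end{algorithm}

A vector error has no sign. Algorithm \ref{Al:sweep} instead moves the input in each direction until the error has grown by a factor $1+\theta$, where $\theta\in(0,1]$ is freely chosen.

\begin{algorithm}[ht]
Each active cell $Q$, with level $j$ and start value $v$, runs the following procedure at the rate of one input per visit. An input is \emph{rejected} if its error exceeds $1+\theta$ times an error recorded at an earlier visit to $Q$.
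\begin{itemize}
\item[1)] Apply $v$.
\item[2)] Unless $v=\overline u$, apply $\sat(v+i\rho_j)$ for $i=1,2,\ldots$ until an input is rejected or equals $\overline u$.
\item[3)] Unless $v=\underline u$, apply $\sat(v-i\rho_j)$ for $i=1,2,\ldots$ until an input is rejected or equals $\underline u$.
\item[4)] Split $Q$ at an input with the smallest error recorded in $Q$.
\end{itemize}
\caption{Control by two-sided sweeps}\label{Al:sweep}
\end{algorithm}

\section{Algorithm tuning}

\subsection{Tuning from a Lipschitz bound or from an error level}

Let $\phi$ be any $\gamma_\phi$-Lipschitz function on $\Omega$ with $\phi\geq\iota+\epsilon$. The basic choice, when $E^*<\infty$, is $\phi\equiv E^*$ with $\gamma_\phi=0$. The controller does not use $\phi$. Set
\[
L^*\doteq\max\{\gamma_g,\ \gamma_g\gamma^*+\gamma_\phi\}.
\]
Let $M(c)$ be the least number of sets of diameter at most $c/3$ that cover $\Omega\times U$. Then $M(c)=O(c^{-(d+1)})$ as $c\to0$.

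\begin{theorem}\label{T:main}
Let Assumptions \ref{A:bound}--\ref{A:inv} hold and let Algorithm \ref{Al:env} be used.
\begin{itemize}
\item[(a)] Let Assumption \ref{A:stab} hold and let $(\gamma_\Delta,\sigma)$ be admissible. Suppose that all elements of $U_t$ satisfy \eqref{Eq:robust} whenever $x_0,\ldots,x_t\in X$. Then the state remains in $X$ and \eqref{Eq:gain} holds, for any sequence $L_t$. For the sets \eqref{Eq:tube} it suffices that $(0,\rho+\delta+\gamma^*h)$ be admissible.
\end{itemize}
Suppose now that the state remains in $X$ and that $\dist(f^*(\omega_t^+),U_t)\leq\Delta$ for all $t$. For the sets \eqref{Eq:tube} one can take $\Delta=0$ if $\rho\geq\delta+\gamma^*h$.
\begin{itemize}
\item[(b)] If $L_{t_0}\geq L^*$, then for all $\eta>0$ and $T\geq t_0$
\begin{equation}\label{Eq:count1}
\#\{t\in[t_0,T]:\ y_t>\phi(\omega_t^+)+\gamma_g\Delta+\eta\}\leq M(\eta/L_T).
\end{equation}
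In particular, any constant $L_t\equiv L\geq L^*$ gives
\[
\limsup_{t\to\infty}\,(y_t-\phi(\omega_t^+))\leq\gamma_g\Delta .
\]
\item[(c)] Suppose instead that a level $E\geq E^*+\gamma_g\Delta$ is known. Start from any $L_{-1}>0$ and obtain $L_t$ by doubling $L_{t-1}$ the least number of times, possibly zero, that gives $\min_{U_t}J_t\leq E$. Then $L_t\leq\overline L\doteq\max\{L_{-1},2\gamma_g,2\gamma_g\gamma^*\}$. For every $\eta>0$, at most $M(\eta/\overline L)$ times have $y_t>E+\eta$. In particular, $\limsup_t y_t\leq E$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) is Lemma \ref{L:gain}. The two statements on the sets \eqref{Eq:tube} follow from \eqref{Eq:nn}.

For (b), let $L_t\geq L^*$ and choose $v\in U_t$ with $|v-f^*(\omega_t^+)|\leq\Delta$. For $s<t$ write $D_{st}=\|\omega_t^+-\omega_s^+\|$. By \eqref{Eq:basic},
\begin{align*}
y_s&\leq\phi(\omega_s^+)+\gamma_g|u_s-f^*(\omega_s^+)|\\
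&\leq\phi(\omega_t^+)+\gamma_\phi D_{st}+\gamma_g\left(|u_s-v|+\Delta+\gamma^*D_{st}\right)\\
&\leq\phi(\omega_t^+)+\gamma_g\Delta+L_t\left(D_{st}+|u_s-v|\right).
\end{align*}
Therefore
\begin{equation}\label{Eq:opt}
J_t(u_t)\leq J_t(v)\leq\phi(\omega_t^+)+\gamma_g\Delta .
\end{equation}
Let $s<t$ be two of the times counted in \eqref{Eq:count1}. The term with index $s$ in \eqref{Eq:J} gives
\[
J_t(u_t)>\phi(\omega_s^+)+\gamma_g\Delta+\eta-L_t\left(D_{st}+|u_t-u_s|\right).
\]
Together with \eqref{Eq:opt} and $\gamma_\phi\leq L_t\leq L_T$, this yields $\eta<L_T(2D_{st}+|u_t-u_s|)$. Hence $(\omega_s^+,u_s)$ and $(\omega_t^+,u_t)$ do not lie in a common set of diameter at most $\eta/(3L_T)$, which proves \eqref{Eq:count1}. For constant $L_t$ the bound does not depend on $T$, and the claim on the limit follows.

For (c), take $\phi\equiv E^*$. By \eqref{Eq:opt}, no value that is at least $\max\{\gamma_g,\gamma_g\gamma^*\}$ is ever doubled, so $L_t\leq\overline L$. By construction $J_t(u_t)\leq E$ for all $t$. If $y_s>E+\eta$ and $t>s$, it follows that $\eta<\overline L(D_{st}+|u_t-u_s|)$, and the same covering argument applies.
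\end{proof}

To compare with \cite{source}, note that its stability constraint confines the input to
\begin{equation}\label{Eq:oldtube}
U_t=\left[\overline f_t(\omega_t^+)-\gamma_{\Delta,t}\|x_t\|-\sigma,\ \ \underline f_t(\omega_t^+)+\gamma_{\Delta,t}\|x_t\|+\sigma\right].
\end{equation}
The hypotheses of Theorem 4.1 there serve to ensure that $\underline f_t\leq f^*\leq\overline f_t$ and $\overline f_t-\underline f_t\leq D\leq2\sigma$ for a constant $D$, that $U_t\subseteq U$, and that $(\sup_t\gamma_{\Delta,t},\sigma)$ is admissible with $X$ equal to the ball $B_{\overline x}$ of that paper. With the sets \eqref{Eq:oldtube}, part (a) thus gives the same gains and offset. Parts (b) and (c) hold in addition, with $\Delta=\max\{0,D-\sigma\}$.

For $\sigma\geq D$, which the tuning rule of \cite{source} permits, the asymptotic error is then at most $E^*$. The constraint \eqref{Eq:robust} alone gives only $E^*+\gamma_g(\gamma_\Delta\|x_t\|+\sigma)$. With the sets \eqref{Eq:tube}, the excitation assumption of \cite{source} is not needed, and its unspecified data length $\tilde N$ is replaced by an explicit condition on $h$.

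If no constant is known, one can take $L_t=\log(t+2)$. Part (b) then bounds the number of exceptional times up to $T$ by $O((\log T)^{d+1})$ for each fixed plant and $\eta$. Theorem \ref{T:needle} shows that this number cannot in general be kept bounded.

The journal version \cite{journal} of \cite{source} also relies on an informative initial batch. The recent inverse learning result \cite{jang} uses noise-free data and known Lipschitz constants. Finite mistake bounds were obtained in \cite{ho} for a known, compactly parameterized model set. The rule in (c), which raises the constant only when the data contradict it, follows the lazy adaptation of Calliess \cite{calliess}.

\subsection{Scalar outputs with unknown constants}

\begin{assumption}\label{A:mono}
The output is scalar and $U=[\underline u,\overline u]$. For every $x\in X$, the function $Cg(x,\cdot)$ is strictly increasing on $U$. For $x\in X$ and $z\in\bR$, the value $f^*(x,z)$ is the minimizer of $|Cg(x,u)-z|$ over $U$. The training states $x_k$ lie in $X$.
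\end{assumption}
This minimizer is Lipschitz if, for example, $Cg$ is Lipschitz in $x$ uniformly in $u$ and its slope in $u$ has a positive lower bound. For $\omega=(x,r)\in X\times\bR$ define
\[
a(\omega)\doteq f^*(x,r-\epsilon),\qquad b(\omega)\doteq f^*(x,r+\epsilon),\qquad Z(\omega)\doteq[a(\omega),b(\omega)].
\]
The functions $a$ and $b$ are $\gamma^*$-Lipschitz. Outside $Z(\omega)$, the disturbance cannot reverse the sign of the error.

\begin{lemma}\label{L:zone}
Let Assumptions \ref{A:bound}--\ref{A:inv} and \ref{A:mono} hold.
\begin{itemize}
\item[(i)] If $\omega\in\Omega$ and $u\in Z(\omega)$, then $|u-f^*(\omega)|\leq\gamma^*\epsilon$ and $H(\omega,u)\leq\iota(\omega)+\epsilon$.
\item[(ii)] Let $x_t\in X$. If $s_t=+1$, then $u_t\leq b(\omega_t^+)$. If $s_t=-1$, then $u_t\geq a(\omega_t^+)$.
\item[(iii)] Every training sample satisfies $u_k\in Z(\omega_k)$.
\end{itemize}
\end{lemma}
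\begin{proof}
Write $G=Cg(x,\cdot)$ and let $P$ be the projection onto the interval $G(U)$. Then $G(f^*(x,z))=P(z)$, and $f^*(x,\cdot)$ is nondecreasing.

The first claim of (i) is the Lipschitz property of $f^*$. For the second, $P(r-\epsilon)\leq G(u)\leq P(r+\epsilon)$ gives $|G(u)-P(r)|\leq\epsilon$, while $|P(r)-r|=\iota(\omega)$.

For (ii), let $\omega_t^+=(x,r)$ and suppose that $u_t>b(\omega_t^+)$. Then $b(\omega_t^+)<\overline u$, so $P(r+\epsilon)\geq r+\epsilon$. Thus $G(u_t)>r+\epsilon$, which forces $s_t=-1$. In the same way, $u_t<a(\omega_t^+)$ forces $s_t=+1$.

Part (iii) follows from $u_k=f^*(x_k,z_{k+1}-Ce_k)$ and monotonicity.
\end{proof}

The next lemma shows that the accuracy doubles with each level, whatever signs the disturbance produces inside $Z$. Set $A\doteq2(\gamma^*h+\rho)$.

\begin{lemma}\label{L:level}
Let Assumptions \ref{A:bound}--\ref{A:inv} and \ref{A:mono} hold and let $x_0,\ldots,x_t\in X$. If Algorithm \ref{Al:sign} applies $u_t$ in a cell $Q$ of level $j$, then
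\begin{equation}\label{Eq:level}
\dist(u_t,Z(\omega))\leq A2^{-j},\qquad\forall\omega\in Q .
\end{equation}
\end{lemma}
\begin{proof}
For any cell $Q$ of level $j$ put $I_Q=[\inf_Qa-\rho_j,\ \sup_Qb+\rho_j]$. For each $\omega\in Q$, every point of $I_Q$ is within $(\gamma^*h+\rho)2^{-j}=A2^{-j-1}$ of $Z(\omega)$.

Let $v^0,\ldots,v^m$ be the inputs applied in $Q$ so far. We claim that they lie in the convex hull of $\{v^0\}\cup I_Q$, and that $v^m\in I_Q$ if $Q$ is split at $v^m$. Suppose that the first sign is $+1$; the other case is symmetric. A sign $-1$ splits the cell, so $v^0,\ldots,v^{m-1}$ all gave the sign $+1$ and the inputs increase. By Lemma \ref{L:zone}(ii), $v^0\leq\sup_Qb$ and
\[
v^0\leq v^i\leq v^{i-1}+\rho_j\leq\sup_Qb+\rho_j,\qquad i=1,\ldots,m .
\]
This proves the first claim. If $Q$ is split at $v^m$, then either its sign is $-1$ or $v^m=\overline u$. In both cases $v^m\geq\inf_Qa$, which proves the second claim.

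The distance to an interval is a convex function, so it remains to check \eqref{Eq:level} for $v^0$. If $j\geq1$, then $v^0\in I_{Q'}$, where $Q'\supseteq Q$ is the parent cell, and its distance to $Z(\omega)$ is at most $A2^{-j}$. If $j=0$, then \eqref{Eq:root} and Lemma \ref{L:zone}(iii) bound this distance by $2\gamma^*h\leq A$.
\end{proof}

\begin{theorem}\label{T:sign}
Let Assumptions \ref{A:bound}--\ref{A:inv} and \ref{A:mono} hold and let Algorithm \ref{Al:sign} be used with any $\rho>0$.
\begin{itemize}
\item[(a)] If Assumption \ref{A:stab} holds and $(\gamma_\Delta,\sigma)=(0,\gamma^*\epsilon+A)$ is admissible, then the state remains in $X$ and \eqref{Eq:gain} holds.
\item[(b)] Whenever the state remains in $X$, for every $\eta>0$
\begin{equation}\label{Eq:count2}
\#\{t\geq0:\ y_t>\iota(\omega_t^+)+2\epsilon+\eta\}\leq2K\left(\frac{2A}{\rho}+3\right)\left(\frac{\gamma_gA}{\eta}\right)^{n_x+1}.
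\end{equation}
In particular, $\limsup_t\,(y_t-\iota(\omega_t^+))\leq2\epsilon$.
\end{itemize}
\end{theorem}
\begin{proof}
Lemmas \ref{L:zone}(i) and \ref{L:level} give $|u_t-f^*(\omega_t^+)|\leq\gamma^*\epsilon+A$ whenever $x_0,\ldots,x_t\in X$. Part (a) follows from Lemma \ref{L:gain}.

By \eqref{Eq:basic} and Lemma \ref{L:zone}(i),
\[
y_t\leq\iota(\omega_t^+)+2\epsilon+\gamma_g\dist(u_t,Z(\omega_t^+)).
\]
At a time counted in \eqref{Eq:count2} we therefore have $u_t\notin Z(\omega_t^+)$. By \eqref{Eq:level}, the level $j$ of the visited cell $Q$ satisfies $2^j<\gamma_gA/\eta$. By \eqref{Eq:cells}, there are at most $2K(\gamma_gA/\eta)^{n_x+1}$ such cells.

A cell may be visited many times, but few of these visits are counted. Since \eqref{Eq:level} holds for all $\omega\in Q$, an input $u_t\notin Z(\omega_t^+)$ lies in one of the intervals
\[
\Big[\sup_Qa-A2^{-j},\ \sup_Qa\Big],\qquad\Big[\inf_Qb,\ \inf_Qb+A2^{-j}\Big].
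\]
The inputs applied in $Q$ form an arithmetic progression with difference $\pm\rho_j$, except that the last one may be saturated. Each interval contains at most $A/\rho+1$ terms of this progression. Hence $Q$ contributes at most $2A/\rho+3$ times.
\end{proof}

Algorithm \ref{Al:sign} uses none of $\epsilon$, $\delta$, $\gamma_g$, $\gamma^*$, $\lambda_1^*$, $\lambda_2^*$, $\beta^*$. It does use the direction of monotonicity, and a decreasing plant is handled by changing the sign of $u$. The direction can be read from the data if $R=[-\overline r,\overline r]$, $\iota\equiv0$ and $\gamma_g(\delta+\gamma^*h)<\overline r$. Indeed, then $|f^*(x,\overline r)-f^*(x,-\overline r)|\geq2\overline r/\gamma_g$, and by \eqref{Eq:nn} the corresponding difference of $\hat f$ has the same sign.

For first order plants with additive input, the error level $2\epsilon$ goes back to the nearest neighbor feedback of Xie and Guo \cite{xie}, and suboptimal tracking was studied by Sokolov \cite{sokolov}. Those works include global stabilization, which we do not address. Theorem \ref{T:sign} allows any order and an unknown nonlinear dependence on the input, and it counts the exceptional times.

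\subsection{Vector outputs with unknown constants}

\begin{assumption}\label{A:qc}
$U=[\underline u,\overline u]$. For every $u\in U$, the function $H(\cdot,u)$ is $\gamma_H$-Lipschitz on $\Omega$. For every $\omega\in\Omega$, the function $H(\omega,\cdot)$ is quasi-convex on $U$.
\end{assumption}
This holds, in any norm and any dimension, if $g(x,u)=g_0(x)+g_1(x)u$ with Lipschitz $g_0$ and $g_1$. No control direction has to be known. Set
\[
\lambda\doteq6+2\theta+\frac2\theta,\qquad B\doteq2\lambda\gamma_Hh+6\gamma_g\rho+2\gamma_g(\delta+2\gamma^*h).
\]

\begin{theorem}\label{T:sweep}
Let Assumptions \ref{A:bound}--\ref{A:inv} and \ref{A:qc} hold and let Algorithm \ref{Al:sweep} be used with any $\rho>0$ and $\theta\in(0,1]$.
\begin{itemize}
\item[(a)] Let $C=I$, $x_0\in X$ and $\beta\doteq(1+\theta)\sup_\Omega\iota+B$. If $X$ contains the closed ball about the origin of radius $\overline r+\lambda\epsilon+\beta$, then the state remains in $X$ and $\|x_t\|\leq\|\mathbf r\|_\infty+\lambda\|\mathbf e\|_\infty+\beta$ for all $t\geq1$.
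\item[(b)] For any $C$, whenever the state remains in $X$, for every $\eta>0$
\[
\#\{t\geq0:\ y_t>(1+\theta)\iota(\omega_t^+)+\lambda\epsilon+\eta\}\leq2K\left(\frac{|U|B}{\rho\eta}+3\right)\left(\frac B\eta\right)^d .
\]
In particular, $\limsup_t\,(y_t-(1+\theta)\iota(\omega_t^+))\leq\lambda\epsilon$.
\end{itemize}
\end{theorem}
\begin{proof}
We show that, if $x_0,\ldots,x_t\in X$ and the cell visited at time $t$ has level $j$, then
\begin{equation}\label{Eq:sweep}
y_t\leq(1+\theta)\iota(\omega_t^+)+\lambda\epsilon+B2^{-j}.
\end{equation}
Put $\epsilon_j=\epsilon+\gamma_Hh2^{-j}$. If an input $u$ is applied in a cell $Q$ of level $j$, its error differs from $H(\omega,u)$ by at most $\epsilon_j$, for every $\omega\in Q$.

Consider first a cell $Q$ of level $j$ at the moment it is split, and let $\mu$ be its smallest recorded error. Fix $\omega\in Q$ and a minimizer $u^\circ$ of $H(\omega,\cdot)$, so that $H(\omega,u^\circ)\leq\iota(\omega)$. If $u^\circ$ lies between the smallest and the largest applied input, then $\mu\leq\iota(\omega)+\gamma_g\rho_j+\epsilon_j$.

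Otherwise, the sweep toward $u^\circ$ stopped before the end of $U$, at a rejected input $u'$. Its error $y'$ exceeds $(1+\theta)y''$, where $y''$ is the error of an earlier input $u''$. The point $u'$ lies between $u''$ and $u^\circ$, so quasi-convexity gives $H(\omega,u')\leq H(\omega,u'')$. Hence $y'\leq y''+2\epsilon_j$, and $\mu\leq y''\leq2\epsilon_j/\theta$. In both cases, the value $v$ at which $Q$ is split satisfies
\begin{equation}\label{Eq:inherit}
H(\omega,v)\leq\mu+\epsilon_j\leq\iota(\omega)+(1+2/\theta)\epsilon_j+\gamma_g\rho_j,\qquad\forall\omega\in Q .
\end{equation}

Now let the cell visited at time $t$ have level $j$ and start value $v$, and put $\omega=\omega_t^+$. Every input of this cell that is not rejected has error at most $(1+\theta)(H(\omega,v)+\epsilon_j)$. The input $u_t$ is within $\rho_j$ of such an input, so
\[
y_t\leq(1+\theta)\left(H(\omega,v)+\epsilon_j\right)+2\epsilon_j+\gamma_g\rho_j .
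\]
For $j\geq1$ we insert \eqref{Eq:inherit} for the parent cell. Since $(1+\theta)(2+2/\theta)+2=\lambda$, we obtain
\[
y_t\leq(1+\theta)\iota(\omega)+\lambda\epsilon_{j-1}+3\gamma_g\rho_{j-1}.
\]
For $j=0$, \eqref{Eq:root} gives $H(\omega,v)\leq\iota(\omega)+\gamma_g(\delta+2\gamma^*h)$, and thus
\[
y_t\leq(1+\theta)\iota(\omega)+2\gamma_g(\delta+2\gamma^*h)+4\epsilon_0+\gamma_g\rho .
\]
Both bounds imply \eqref{Eq:sweep}.

The argument used $\epsilon$ only as a bound on $\|e_t\|$ for $t\geq0$, so it may be replaced by $\|\mathbf e\|_\infty$. Part (a) then follows by induction from $\|x_{t+1}\|\leq\|r_{t+1}\|+y_t$. The times counted in (b) occur in cells with $2^j<B/\eta$. Each of these cells is visited at most $|U|/\rho_j+3$ times, and \eqref{Eq:cells} completes the proof.
\end{proof}

\subsection{Limits of automatic tuning}

In this subsection, a controller is any deterministic rule that selects $u_t\in U$ from the training data, the states up to time $t$ and the entire reference sequence. We use the $\infty$-norm, $U=[-1,1]$ and $X=[-2,2]^{n_x}$, with $x_0\in X$. In each family below, $X$ is invariant for all inputs, Assumptions \ref{A:lip} and \ref{A:inv} hold, and $\iota\equiv0$. The limits therefore come from learning alone.

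The first family has $n_x=1$, $C=1$ and $R=[-\frac12,\frac12]$:
\begin{equation}\label{Eq:fam1}
g(x,u)=u+\alpha(x),\qquad\alpha\text{ Lipschitz},\quad|\alpha|\leq\tfrac12 .
\end{equation}
It satisfies Assumption \ref{A:mono} with $f^*(x,z)=\sat(z-\alpha(x))$.

\begin{theorem}\label{T:two}
Let $r_t=\frac12\sin t$, and fix finite training data produced by the undisturbed plant with $\alpha=0$. Suppose that a controller achieves $y_t\to0$ on every undisturbed plant \eqref{Eq:fam1} that is consistent with these data. Then for every $\epsilon\in(0,\frac12]$ there is a disturbance with $|e_t|\leq\epsilon$ such that $\limsup_ty_t\geq2\epsilon$ on the plant with $\alpha=0$.
\end{theorem}
\begin{proof}
We construct the disturbance of $x_{t+1}=u_t+e_t$ in rounds $m=1,2,\ldots$. At the start of a round, $e_s$ has been fixed for $-N\leq s<T$, and on this range $x_s=x_{s'}$ implies $e_s=e_{s'}$. This holds initially, with $T=0$.

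There is a piecewise linear $\alpha$ with $|\alpha|\leq\epsilon$ and $\alpha(x_s)=e_s$ for all $s<T$. As there are finitely many constraints, we can also require $\alpha=\epsilon$ on some nonempty open interval $O\subset R$. Continue provisionally with $e_t=\alpha(x_t)$. The entire record is then that of the undisturbed plant $u+\alpha(x)$, so $x_t-r_t\to0$.

Every point of $R$ is a limit point of $(r_t)$, and hence of $(x_t)$. The state thus takes infinitely many different values in $O$. We can therefore choose $t\geq T$ such that $x_t\in O$, the state $x_t$ differs from all earlier states, and $|u_t+\epsilon-r_{t+1}|\leq1/m$.

Keep the provisional disturbance before time $t$ and set $e_t=-\epsilon$. This does not change $u_t$, so $y_t\geq2\epsilon-1/m$. Since $x_t$ is a new state, the next round can start with $T=t+1$.
\end{proof}

For the family \eqref{Eq:fam1}, this determines the least factor $c$ for which one controller guarantees $\limsup_ty_t\leq c\,\epsilon$ for all $\epsilon\in[0,\frac12]$. If the controller is told $\epsilon$, or a bound on the Lipschitz constant of $\alpha$, then $c=1$. This value is attained by Theorem \ref{T:main} with $U_t=U$, and it cannot be lowered because one of $e_t=\pm\epsilon$ always gives $y_t\geq\epsilon$. If the controller is told neither, then $c=2$ by Theorems \ref{T:sign} and \ref{T:two}.

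The second family has $n_x=2$, $C=I$ and $R=\{0\}$:
\begin{equation}\label{Eq:fam2}
g(x,u)=c(u),\qquad c:U\to[-1,1]^2\text{ injective},\quad0\in c(U),
\end{equation}
where $c$ is continuous and has finitely many linear pieces. The inverse of such a map is Lipschitz on $c(U)$. A real Lipschitz function on a subset of a normed space extends to the whole space with the same constant \cite{mcshane}, and this extension provides $f^*$.

\begin{theorem}\label{T:needle}
Suppose that a controller achieves $\liminf_ty_t=0$ on every undisturbed plant \eqref{Eq:fam2}, from any finite training data. Let $0<\epsilon\leq1$. Then, on the plant $c(u)=(u,0)$ with $e_t=(0,\epsilon)$ for all $t\geq-N$, its inputs are dense in $U$. In particular $\limsup_ty_t=1$, although $E^*=\epsilon$.
\end{theorem}
\begin{proof}
The trajectory is $x_{t+1}=(u_t,\epsilon)$. If the inputs are not dense, some nonempty interval $(p,q)\subset U$ contains no $u_t$ with $t\geq-N$. Define $\tilde c(u)=(u,\epsilon)$ outside $(p,q)$, set $\tilde c(\frac{p+q}2)=0$, and interpolate linearly on the two halves of $[p,q]$. The two new segments meet only at the origin, and they meet the rest of the curve only at their endpoints. Hence $\tilde c$ belongs to \eqref{Eq:fam2}. Without disturbance, it produces the same training data and the same trajectory, along which $y_t\geq\epsilon$. This is a contradiction. Finally, $y_t=\max\{|u_t|,\epsilon\}$, so density gives $\limsup_ty_t=1$.
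\end{proof}

Thus some prior knowledge is necessary for the asymptotic bounds of Theorem \ref{T:main}, and quasi-convexity cannot be omitted from Theorem \ref{T:sweep}.

The third family has $n_x=n$, $x=(x^1,\ldots,x^n)$, $z=x^1$ and $R=[-\frac12,\frac12]$:
\begin{equation}\label{Eq:fam3}
g(x,u)=\left(u+\alpha(x,u),\,x^1,\ldots,x^{n-1}\right),
\end{equation}
where $\alpha$ is $\frac12$-Lipschitz and vanishes for $|u|\geq1$. It satisfies Assumption \ref{A:mono} with $\gamma_g=\frac32$ and $\gamma^*=3$. The proof below adapts the usual adversarial construction for such bounds (compare \cite{mao,vinod}) to states that are steered by the controller.

\begin{theorem}\label{T:rate}
Let $x_0=0$, and fix $N$ training samples of the undisturbed plant \eqref{Eq:fam3} with $\alpha=0$. For every controller and every $\eta\in(0,\frac1{16}]$, there are a reference and an undisturbed plant \eqref{Eq:fam3}, consistent with the data, for which
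\[
\#\{t\geq0:\ y_t>\eta\}\geq\frac{(32\eta)^{-(n+1)}-N}{n+2}.
\]
Hence the exponent in \eqref{Eq:count2} is optimal, even if all constants are known.
\end{theorem}
\begin{proof}
Let $\Gamma=16\eta\mathbb Z\cap R$, so that $\#\Gamma\geq1/(32\eta)$. For $q\in\Gamma^{n+1}$ and $\zeta=(x,u)$ put
\[
\psi_q(\zeta)=\min\left\{2\eta,\ \max\{0,\ 4\eta-\tfrac12\|\zeta-q\|\}\right\}.
\]
This function equals $2\eta$ within distance $4\eta$ of $q$, and it vanishes outside the open ball $V_q$ of radius $8\eta$. These balls are disjoint. Consequently $\alpha=\sum_q\tau_q\psi_q$ is allowed in \eqref{Eq:fam3} for all $\tau_q\in\{-1,0,1\}$. Let $r_1,r_2,\ldots$ list all words of $\Gamma^{n+1}$, one after another, and then be zero.

Set $\tau_q=0$ for the at most $N$ balls that contain a training pair $(x_k,u_k)$. When $\zeta_t=(x_t,u_t)$ first enters any other ball $V_q$, \emph{assign} to $\tau_q$ the sign of $u_t-r_{t+1}$, with $+1$ in case of a tie. At such a time,
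\begin{equation}\label{Eq:assign}
y_t=|u_t-r_{t+1}|+\psi_q(\zeta_t).
\end{equation}
Coefficients that are never assigned are set to zero. Call $t$ \emph{bad} if $y_t>\eta$, and let $m$ be the number of bad times.

Suppose that $q$ is assigned at time $t$ and that no nonnegative time in $[t-n,t]$ is bad. Every coordinate of $x_t$ is then within $\eta$ of $\Gamma$, and so is $u_t$, by \eqref{Eq:assign}. Thus $\zeta_t$ is within $\eta$ of a grid point, which must be $q$. But then \eqref{Eq:assign} gives $y_t\geq2\eta$, a contradiction. At most one coefficient is assigned at each time, so at most $(n+1)m$ are assigned in total.

A word $r_{t-n+1},\ldots,r_{t+1}$ of the list corresponds to the times $t-n,\ldots,t$. These blocks of times are disjoint, so at most $m$ of them contain a bad time. For any other word, $x_t$ is within $\eta$ of $(r_t,\ldots,r_{t-n+1})$, and $|u_t-r_{t+1}|\leq3\eta$ because $|\alpha|\leq2\eta$. Hence $\zeta_t\in V_q$ for $q=(r_t,\ldots,r_{t-n+1},r_{t+1})$. This ball either contains a training pair or has an assigned coefficient. Different words give different points $q$, and therefore $(\#\Gamma)^{n+1}\leq m+N+(n+1)m$.
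\end{proof}

Two limitations should be noted. Algorithms \ref{Al:sign} and \ref{Al:sweep} run without the constants of the plant, but checking in advance that $X$ is large enough still requires bounds on them. Moreover, unlike the kernel dictionary of \cite{source}, the memory of the three algorithms may grow linearly with time.

\end{document}
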